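# Sharp Step Size Thresholds for Stability and Calibration of the Multiplier Bootstrap in TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the step size $\alpha$ of linear temporal difference (TD) learning can be before its online multiplier bootstrap breaks down. For i.i.d. transitions and features in the unit ball, there are two different thresholds. For $p\ge2$, the bootstrap standard error has a bounded $p$-th moment for all problems and all discount factors $\gamma$ if and only if $\alpha\le 1/p$. For the TD estimator itself the threshold is $1/(p-1)$, whereas earlier moment bounds required steps of order $(1-\gamma)/p$. Calibration is lost at $\alpha_\infty=(1-\gamma)/(1+\gamma)^2$. Under homoscedastic noise, the worst-case ratio of the bootstrap variance to the true variance is exactly $(1-\alpha/\alpha_\infty)^{-1}$ for $\alpha<\alpha_\infty$. It is infinite for $\alpha_\infty\le\alpha<1/(1+\gamma)$, although the replicates remain exponentially stable there.

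## 1 Introduction

TD learning [21, 22] is the basic method of policy evaluation in reinforcement learning and a leading example of linear stochastic approximation (LSA). Given a feature map $\varphi$ with values in $\mathbb R^d$, a discount factor $\gamma\in(0,1)$ and transitions $(s_k,r_k,s_k')$, set
$$A_k=\varphi(s_k)\{\varphi(s_k)-\gamma\varphi(s_k')\}^\top,\qquad b_k=\varphi(s_k)r_k .$$
The target $\theta^\star$ solves $\bar A\theta^\star=\bar b$, where $\bar A=\mathbb E A_1$ and $\bar b=\mathbb E b_1$. From a deterministic $\theta_0$, it is estimated by
$$\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=n^{-1}\sum_{k=n}^{2n-1}\theta_k. \tag{1}$$
The online multiplier bootstrap [9] reruns (1) on the same data with random weights of mean one and variance one:
$$\theta^{\mathsf b}_k=\theta^{\mathsf b}_{k-1}-\alpha_kw_k(A_k\theta^{\mathsf b}_{k-1}-b_k)\quad(k>m),\qquad \theta^{\mathsf b}_m=\theta_m,\qquad \bar\theta^{\mathsf b}_n=n^{-1}\sum_{k=n}^{2n-1}\theta^{\mathsf b}_k. \tag{2}$$
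We allow any branching time $m=m(n)\in\{0,\dots,n\}$.

Samsonov, Moulines, Shao, Zhang and Naumov [19] proved non-asymptotic validity of (2) with $m=n$. Their proof rests on a bound, conditional on the data, for products of the matrices $I-\alpha_kw_kA_k$. This bound needs an assumption that the analysis of (1) does not. For TD learning they also keep the steps below
$$\alpha_\infty=\frac{1-\gamma}{(1+\gamma)^2}, \tag{3}$$
a constant obtained by bounding the deterministic norm $\|I-\alpha\bar A\|$.

These are sufficient conditions. We ask which step sizes the bootstrap actually tolerates, uniformly over TD problems, and how much of the restriction is caused by the weights. Our contributions are as follows.

- **Stability.** We find the exact step size threshold, uniform in $\gamma$, for $p$-th moment stability of the weighted products. It equals $1/p$ for the bootstrap and $1/(p-1)$ for TD itself. Thus the weights cost exactly one moment, and the factor $1-\gamma$ in the stability bound of [20] can be removed.
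- **Calibration.** We show that (3) is the exact threshold for a different property. Below it, the bootstrap overestimates the variance of every linear functional by a factor that depends neither on $d$ nor on the conditioning of the features. Under homoscedastic noise we find the best such factor. From $\alpha_\infty$ on, no such factor exists.

| Property, required for every problem | TD | Bootstrap |
|---|---|---|
| Stability in mean square | $\alpha<2/(1+\gamma)$ | $\alpha<1/(1+\gamma)$ |
| Bounded $p$-th moment of the error (TD) or standard error (bootstrap), for all $\gamma$ | $\alpha\le1/(p-1)$ | $\alpha\le1/p$ |
| Rows of the products uniformly bounded in $L^2$ | $\alpha\le2\alpha_\infty$ | $\alpha\le\alpha_\infty$ |

Section 2 reviews the literature. Sections 3 and 4 treat stability and calibration, and Section 5 describes the extremal problems. Proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function. The symbols $\mathbb P^{\mathsf b}$ and $\mathbb E^{\mathsf b}$ denote conditioning on the data, and $|X|_{\mathsf b}=(\mathbb E^{\mathsf b}\|X\|^2)^{1/2}$. We drop the index $k$ for a generic observation and put $\varphi=\varphi(s)$, $\varphi'=\varphi(s')$ and $\psi=\varphi-\gamma\varphi'$, so that $A=\varphi\psi^\top$. Finally,
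$$\varepsilon_k=A_k\theta^\star-b_k,\qquad \Sigma_\varepsilon=\mathbb E[\varepsilon\varepsilon^\top],\qquad \Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}.$$

## 2 Related works

The procedure (2) was proposed in [9] and applied to policy evaluation in [18]. The rate $n^{-1/4}$ of [19] was improved in [5], and the rate $n^{-1/2}$ was reached in [4]. Gaussian approximation for TD is also studied in [23]. These results concern decreasing steps, and their constants depend on the problem. They do not locate the step size at which the bootstrap fails.

Moment bounds for products of random matrices were developed in [10] and applied to LSA in [6]. The latter paper also shows that constant step LSA may have only polynomial tails. For TD, these general bounds require steps that depend on the smallest eigenvalue of the design matrix. This dependence is removed in [16] for $p=2$ and $\alpha\le\alpha_\infty$, and in [20] for all $p$ and steps of order $(1-\gamma)/p$. To our knowledge, [20] gives the best previous result for $p>2$.

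For $p=2$, a step size free of $\gamma$ already appears in [12]. The identity behind it is related to the Dirichlet form representation of the TD drift in [13]. Proposition 1 below is a routine consequence of these ideas. The new ingredient for $p>2$ is a pathwise inequality in which the stationarity of the transitions enters without loss.

With a constant step, the limiting covariance of $\bar\theta_n$ exceeds the Polyak–Juditsky covariance $\Sigma_\infty$ of [17], as shown in [14]. Upward bias of resampling variance estimates is known from the Efron–Stein inequality [7] and, in high-dimensional regression, from [8]. Our bound on the covariance of the iterates adapts an argument used for least squares in [1, 11]. We are not aware of earlier exact worst-case results of this kind for TD or for its bootstrap.

## 3 Stability of the weighted products

We use the sampling model of [19].

**TD 1.** The triples $Z_k=(s_k,r_k,s'_k)$ are i.i.d., $r_k\in[0,1]$, and $s_k$ and $s_k'$ have the same law $\mu$.

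**TD 2.** $\sup_s\|\varphi(s)\|\le1$, and $\Sigma_\varphi=\mathbb E[\varphi\varphi^\top]$ is nonsingular.

Assumption TD 1 holds when the states $s_k$ are drawn independently from the invariant law of the policy. A *TD problem* is any instance of TD 1 and TD 2, in any dimension. Put $a=(1-\gamma)\lambda_{\min}(\Sigma_\varphi)$.

**W($v$).** The weights $w_k$ are i.i.d. and independent of the data, with $\mathbb Ew=1$ and $\mathbb Ew^2=v$.

The case $v=1$ is the algorithm (1), and $v=2$ is the bootstrap (2). The weights need not be positive or bounded. Define
$$\Gamma^{\mathsf b}_{j:k}=(I-\alpha_kw_kA_k)\cdots(I-\alpha_jw_jA_j),$$
and let $\Gamma_{j:k}$ be the same product with unit weights. Empty products equal $I$.

**Proposition 1.** *Assume TD 1, TD 2 and W($v$). If $v\alpha(1+\gamma)\le2$, then for all $x\in\mathbb R^d$,*
$$\mathbb E\|(I-\alpha wA)x\|^2\le\bigl\{1-a\alpha\,(2-v\alpha(1+\gamma))\bigr\}\|x\|^2. \tag{4}$$
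*For a constant step with $v\alpha(1+\gamma)<2$, the quantity $\mathbb E^{\mathsf b}\|\Gamma^{\mathsf b}_{1:n}\|^2$ therefore decays exponentially, in mean and almost surely. If $v\alpha(1+\gamma)\ge2$, there is a TD problem with discount $\gamma$ for which it is at least $1$ for all $n$.*

High-probability statements need higher moments with respect to the data. These are the subject of our first main result.

**Theorem 1.** *Assume W($v$) and let $p\ge2$.*

*(i) Assume TD 1, TD 2 and $\alpha_k\le1/(p+v-2)$ for all $k$. Put $\Lambda_k=\frac{(1+\gamma)a}{2}\sum_{j\le k}\alpha_j$. Then for every $x\neq0$, the sequence $e^{p\Lambda_k}|\Gamma^{\mathsf b}_{1:k}x|_{\mathsf b}^p$ is a supermartingale. In particular, for $t\ge1$,*
$$\mathbb E^{1/p}\bigl[|\Gamma^{\mathsf b}_{1:k}x|_{\mathsf b}^p\bigr]\le e^{-\Lambda_k}\|x\|,\qquad \mathbb P\bigl(\exists k:\ |\Gamma^{\mathsf b}_{1:k}x|_{\mathsf b}\ge te^{-\Lambda_k}\|x\|\bigr)\le t^{-p}. \tag{5}$$

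*(ii) If $\alpha_k\equiv\alpha>1/(p+v-2)$, there are $\gamma<1$ and a TD problem with two states and one feature for which $\mathbb E|\Gamma^{\mathsf b}_{1:n}|_{\mathsf b}^p$ grows exponentially. For any prescribed $\gamma$, such a problem exists once $\alpha>4/(\gamma^2p)$.*

The proof is given in Appendix A.3. The same thresholds govern the averaged quantities. Let $\widehat{\mathrm{se}}_n=\sqrt n\,|\bar\theta^{\mathsf b}_n-\bar\theta_n|_{\mathsf b}$ be the rescaled bootstrap standard error.

**Corollary 1.** *Assume W($2$), and let $p\ge2$ and $\alpha_k\equiv\alpha$.*

*(i) $\sup_n\mathbb E[\widehat{\mathrm{se}}_n^{\,p}]<\infty$ for every TD problem, every $\gamma$ and every $\theta_0$ if and only if $\alpha\le1/p$.*

*(ii) $\sup_n\mathbb E\|\sqrt n(\bar\theta_n-\theta^\star)\|^p<\infty$ for every TD problem, every $\gamma$ and every $\theta_0$ if and only if $\alpha\le1/(p-1)$.*

**Discussion.** With $v=1$ and the largest admissible step, TD forgets its initial condition in $L^p$ within order $p/a$ iterations. The bound of [20] gives order $p/\{(1-\gamma)a\}$.

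For $v=2$, consider the steps $\alpha_k=c_0/\sqrt k$ used in [19]. Take $p=2\log n$ and $t=e$ in (5), and apply a union bound over the starting time. If $n\ge3$ and $\sqrt n\ge2c_0\log n$, then with probability at least $1-1/n$,
$$|\Gamma^{\mathsf b}_{j:k}x|_{\mathsf b}\le e\,\exp\Bigl\{-\frac a2\sum_{i=j}^k\alpha_i\Bigr\}\|x\|\qquad\text{for all } n<j\le k\le2n .$$
The corresponding bound [19, Proposition 7] requires $\sqrt n$ of order at least $a^{-3}\log^2n$. It is, however, stated in operator norm, while (5) concerns a fixed vector. The next theorem shows that the distinction matters, because the transposed products have a different threshold.

**Theorem 2.** *Assume W($v$), fix $\gamma$, and let $\alpha_k\equiv\alpha$. Take the supremum over all TD problems with discount $\gamma$, all $n\ge0$ and all unit vectors $u$. Then*
$$\sup\ \mathbb E\|u^\top\Gamma^{\mathsf b}_{1:n}\|^2=\begin{cases}1,& v\alpha\le2\alpha_\infty,\\ \infty,& v\alpha>2\alpha_\infty.\end{cases}$$

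The proof is given in Appendix C.2. The row $u^\top\Gamma^{\mathsf b}_{1:n}$ measures how much the errors in all directions contribute to the single functional $u^\top\theta^{\mathsf b}_n$. It is therefore this threshold that controls confidence intervals.

## 4 Calibration of the multiplier bootstrap

We assume W($2$) throughout this section. The noise is measured relative to the design matrix.

**TD 3($\kappa$).** There is $\tau>0$ such that $\tau^2\Sigma_\varphi\preceq\Sigma_\varepsilon\preceq\kappa\tau^2\Sigma_\varphi$.

Every problem with $\Sigma_\varepsilon\succ0$, as assumed in [19], satisfies TD 3 for some $\kappa$. Since $\varepsilon=\varphi\,(\psi^\top\theta^\star-r)$, we can take $\kappa=1$ whenever $\mathbb E[(\psi^\top\theta^\star-r)^2\mid s]$ is a positive constant. We call the case $\kappa=1$ *homoscedastic*.

We compare the true mean squared error with the mean bootstrap variance:
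$$\sigma_n(u)^2=n\,\mathbb E\{u^\top(\bar\theta_n-\theta^\star)\}^2,\qquad \sigma^{\mathsf b}_n(u)^2=n\,\mathbb E\{u^\top(\bar\theta^{\mathsf b}_n-\bar\theta_n)\}^2 .$$

**Theorem 3.** *Assume TD 1, TD 2 and TD 3($\kappa$). Let $0\le\ell\le m$, and suppose that $\alpha_k\le\alpha<\alpha_\infty$ for $k>\ell$. Set*
$$\rho=1+\frac{\kappa\alpha}{\alpha_\infty-\alpha},\qquad \mathcal R_n=\sqrt n\,\exp\Bigl\{-\Bigl(1-\frac\alpha{\alpha_\infty}\Bigr)a\sum_{k=\ell+1}^n\alpha_k\Bigr\}\,\mathbb E^{1/2}\|\theta_\ell-\theta^\star\|^2 .$$
*Then for every $n$ and every unit vector $u$,*
$$\sigma^{\mathsf b}_n(u)\le\sqrt\rho\,\sigma_n(u)+(1+\sqrt\rho)\,\mathcal R_n .$$
*If $\ell=m$, then also $\sigma_n(u)\le\sigma^{\mathsf b}_n(u)+2\mathcal R_n$.*

The proof is given in Appendix B.1. No lower bound on $n$ is needed, and the design matrix enters only through the transient term $\mathcal R_n$. For $\alpha_k=c_0/\sqrt k$ and $m=n$, one may take $\ell=\lfloor n/2\rfloor$. Then $\rho-1$ is of order $\kappa c_0/\{(1-\gamma)\sqrt n\}$ once $\alpha_\ell\le\alpha_\infty/2$.

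To pass from variances to coverage, fix $\beta\in(0,1)$ and put $z_\beta=\Phi^{-1}(1-\beta/2)$. Let $t^{\mathsf b}_\beta$ be the $(1-\beta)$-quantile of $\sqrt n\,|u^\top(\bar\theta^{\mathsf b}_n-\bar\theta_n)|$ under $\mathbb P^{\mathsf b}$. The bootstrap interval for $u^\top\theta^\star$ is $u^\top\bar\theta_n\pm t^{\mathsf b}_\beta/\sqrt n$.

**Proposition 2.** *Assume TD 1, TD 2 and TD 3($\kappa$), and let $\alpha_k\equiv\alpha<1/(1+\gamma)$. For $v=1,2$, the equations*
$$\bar AS_v+S_v\bar A^\top=v\alpha N_v,\qquad N_v=\Sigma_\varepsilon+\mathbb E[AS_vA^\top] \tag{6}$$
*have a unique solution. Put*
$$C_v=v\bar A^{-1}N_v\bar A^{-\top}-S_v,\qquad \Sigma_\alpha=C_1,\qquad \Sigma^{\mathsf b}_\alpha=C_2-C_1 .$$
*Then $\Sigma_\infty\preceq\Sigma_\alpha\preceq\Sigma^{\mathsf b}_\alpha$. For every $u\ne0$, as $n\to\infty$,*
$$\sigma_n(u)^2\to u^\top\Sigma_\alpha u,\qquad \sigma^{\mathsf b}_n(u)^2\to u^\top\Sigma^{\mathsf b}_\alpha u,\qquad t^{\mathsf b}_\beta\xrightarrow{\ \mathbb P\ }z_\beta(u^\top\Sigma^{\mathsf b}_\alpha u)^{1/2}.$$
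*The coverage probability of the bootstrap interval tends to*
$$2\Phi\bigl(z_\beta\sqrt{R_\alpha(u)}\bigr)-1,\qquad\text{where}\quad R_\alpha(u)=\frac{u^\top\Sigma^{\mathsf b}_\alpha u}{u^\top\Sigma_\alpha u}.$$

Thus the interval is too long by the factor $\sqrt{R_\alpha(u)}$ on typical data, and not merely on average. Our second main result gives the worst case of this factor.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $0<\alpha<1/(1+\gamma)$. Take suprema over all homoscedastic TD problems with discount $\gamma$ and all $u\neq0$. With the convention $1/0=\infty$,*
$$\sup R_\alpha(u)=\frac1{(1-\alpha/\alpha_\infty)_+},\qquad \sup\frac{u^\top\Sigma_\alpha u}{u^\top\Sigma_\infty u}=\frac1{(1-\alpha/(2\alpha_\infty))_+}. \tag{7}$$
*Both suprema are unchanged if we allow only finite, irreducible, aperiodic chains and only the functionals $u=\varphi(s)$ that give the value of a state.*

The proof is given in Appendix C.4.

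**Discussion.** Suppose that $\alpha_\infty\le\alpha<\min\{2\alpha_\infty,1/(1+\gamma)\}$. On homoscedastic problems, averaged TD is then within a constant factor of $\Sigma_\infty$ in every direction, and its replicates are exponentially stable. Nevertheless, the bootstrap interval can be longer than necessary by an arbitrarily large factor. For $\gamma=0.99$, calibration can be lost at $\alpha\approx0.0025$, while mean-square stability of the replicates lasts until $\alpha\approx0.5$.

Homoscedastic problems satisfy TD 3($\kappa$) for every $\kappa\ge1$. Theorems 3 and 4 therefore show that the threshold is $\alpha_\infty$ for each fixed $\kappa$.

**Remark 1.** The upper bound extends to general LSA with bounded i.i.d. coefficients, $-\bar A$ Hurwitz and $\Sigma_\varepsilon\succ0$. Let $P$ solve $\bar AP+P\bar A^\top=\Sigma_\varepsilon$, and let $\alpha_c>0$ satisfy $2\alpha_c\mathbb E[APA^\top]\preceq\Sigma_\varepsilon$. If $\theta_0=\theta^\star$ and $\alpha_k\le\alpha<\alpha_c$, then $\sigma^{\mathsf b}_n(u)^2\le(1-\alpha/\alpha_c)^{-1}\sigma_n(u)^2$. See Appendix B.1.

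## 5 The extremal TD problems

A coordinate whose feature stays constant along transitions is damped at a rate proportional to $1-\gamma$. It is driven by the temporal difference, which contains $1+\gamma$ times the error in any coordinate whose feature changes sign. Linking two such coordinates multiplies the variance by $v\alpha/(2\alpha_\infty)$. We arrange many such links in series, on separated time scales.

Fix integers $L\ge2$ and $D\ge1$, a number $c\in(0,1)$, and put $\bar c=\sqrt{1-c^2}$. The *cascade* is the following problem.

- The states are $(j,i,\zeta,\eta)\in\{1,\dots,L\}\times\{1,\dots,D\}\times\{\pm1\}^2$. We call $j$ the level.
- A transition replaces $\zeta$ by $-\zeta$ and keeps $j,i,\eta$.
- The law $\mu$ gives level $j$ a mass $\mu_j$ proportional to $c^{4j}$ and is uniform within each level.
- The reward on level $j$ is a constant $r(j)\in(0,1]$.
- For an orthonormal basis $f_1,\dots,f_D,e_1,\dots,e_L$ of $\mathbb R^{D+L}$, the features are
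$$\varphi(j,i,\zeta,\eta)=\zeta\bar c\,e_{j-1}+\eta c\,e_j,\qquad\text{where } e_0 \text{ stands for } f_i .$$

Assumptions TD 1 and TD 2 hold. The signs are centred, so $\bar b=0$, $\theta^\star=0$ and $\varepsilon=-r\varphi$. Hence TD 3 holds with $\kappa=\max_jr(j)^2/\min_jr(j)^2$.

**Proposition 3.** *Let $D=1$, $\alpha<1/(1+\gamma)$ and $u=\varphi(L,1,1,1)$. For $v=1,2$, define*
$$\nu^{(v)}_1=\frac{r(1)^2}{1-v\alpha(1+\gamma)/2},\qquad \nu^{(v)}_{j+1}=r(j+1)^2+\frac{v\alpha}{2\alpha_\infty}\,\nu^{(v)}_j. \tag{8}$$
*Then, as $c\to0$,*
$$R_\alpha(u)\to\frac{2\nu^{(2)}_L}{\nu^{(1)}_L}-1,\qquad \frac{u^\top\Sigma_\alpha u}{u^\top\Sigma_\infty u}\to\frac{\nu^{(1)}_L}{r(L)^2}. \tag{9}$$

The table evaluates the first limit in (9) for $r\equiv1$, as $\gamma\to1$ with $\alpha/\alpha_\infty$ fixed. Here $d=L+1$.

| $\alpha/\alpha_\infty$ | $d=3$ | $d=6$ | $d=11$ | $d\to\infty$ |
|---|---|---|---|---|
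| $1/2$ | 1.40 | 1.91 | 2.00 | 2 |
| $1$ | 1.67 | 4.16 | 9.01 | $\infty$ |
| $2$ | 2.00 | 11.4 | 203.6 | $\infty$ |

**Remark 2.** The dependence on $\kappa$ in Theorem 3 cannot be dropped. If $r(1)=1$ and the other rewards tend to zero, the first limit in (9) tends to a number at least $2^L-1$, however small $\alpha$ is. If $L=2$, $r(1)=1$ and $r(2)^2=1/\kappa$, it equals $1+\kappa\alpha/\alpha_\infty+O(\alpha^2)$. So $\rho$ is sharp to first order in $\alpha$ for every $\kappa$, already with three features.

## 6 Conclusion

The multiplier bootstrap for TD learning has two different step size limits. Its moments are controlled up to $1/p$, whatever the discount factor. Its calibration is controlled exactly up to $(1-\gamma)/(1+\gamma)^2$.

Several questions remain open. For a prescribed $\gamma$ and $p>2$, Theorem 1 locates the moment threshold only between $1/(p+v-2)$ and $4/(\gamma^2p)$. The exact worst-case ratio for $\kappa>1$ is unknown. The cascades have badly conditioned design matrices, and it would be useful to know the worst ratio above $\alpha_\infty$ at a given value of $\lambda_{\min}(\Sigma_\varphi)$. Finally, our proofs use independence of the transitions, and the coverage statement of Proposition 2 is asymptotic.

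## References

[1] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

[2] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, 12:788–792, 1961.

[3] A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.*, 32:1145–1165, 2019.

[4] B. Butyrin, E. Moulines, A. Naumov and S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

[5] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov, Q.-M. Shao and Z.-S. Zhang. Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375, 2025.

[6] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*, 2021.

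[7] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

[8] N. El Karoui and E. Purdom. Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.*, 19, 2018.

[9] Y. Fang, J. Xu and L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.*, 19(78):1–21, 2018.

[10] D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 2021.

[11] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.

[12] C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.

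[13] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

[14] W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*, 2020.

[15] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[16] G. Patil, L. A. Prashanth, D. Nagaraj and D. Precup. Finite time analysis of temporal difference learning with linear function approximation: Tail averaging and regularisation. *AISTATS*, 2023.

[17] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

[18] P. Ramprasad, Y. Li, Z. Yang, Z. Wang, W. W. Sun and G. Cheng. Online bootstrap inference for policy evaluation in reinforcement learning. *J. Amer. Statist. Assoc.*, 118:2901–2914, 2023.

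[19] S. Samsonov, E. Moulines, Q.-M. Shao, Z.-S. Zhang and A. Naumov. Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS*, 2024.

[20] S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*, 2024.

[21] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

[22] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42:674–690, 1997.

[23] W. Wu, G. Li, Y. Wei and A. Rinaldo. Statistical inference for policy evaluation with temporal difference learning. *Reinforcement Learning Journal*, 7, 2026.

## A Proofs for stability

Write $\Delta_k=\theta_k-\theta^\star$ and $\Delta^{\mathsf b}_k=\theta^{\mathsf b}_k-\theta^\star$. When working with (2), we set $w_k=1$ and $\theta_k^{\mathsf b}=\theta_k$ for $k\le m$. The one-step upper bounds below use only $\mathbb Ew_k=1$ and $\mathbb Ew_k^2\le v$, so they cover these steps too.

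### A.1 Proof of Proposition 1

**Lemma 1.** *Under TD 1 and TD 2, for all $x\in\mathbb R^d$,*
$$\bar A+\bar A^\top\succeq2(1-\gamma)\Sigma_\varphi,\qquad \mathbb E[AA^\top]\preceq(1+\gamma)^2\Sigma_\varphi,\qquad \mathbb E\|Ax\|^2\le(1+\gamma)\,x^\top\bar Ax. \tag{10}$$

*Proof.* Let $m_0=\mathbb E(\varphi^\top x)^2=\mathbb E(\varphi'^\top x)^2$ and $m_1=\mathbb E[(\varphi^\top x)(\varphi'^\top x)]$. Then $|m_1|\le m_0$ and $x^\top\bar Ax=m_0-\gamma m_1$, which gives the first bound. The second follows from $AA^\top=\|\psi\|^2\varphi\varphi^\top$. For the third,
$$\mathbb E\|Ax\|^2\le(1+\gamma^2)m_0-2\gamma m_1=(1+\gamma)(m_0-\gamma m_1)-\gamma(1-\gamma)(m_0+m_1).\qquad\square$$

We have $\mathbb E\|(I-\alpha wA)x\|^2=\|x\|^2-2\alpha x^\top\bar Ax+v\alpha^2\mathbb E\|Ax\|^2$, so (4) follows from Lemma 1. Iterating (4) and summing over a basis gives exponential decay in mean. Markov's inequality and the Borel–Cantelli lemma give it almost surely.

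When $d=1$, independence of the weights yields
$$|\Gamma^{\mathsf b}_{1:n}|_{\mathsf b}=\prod_{k=1}^nG(A_k),\qquad G(t)=(1-2\alpha t+v\alpha^2t^2)^{1/2}. \tag{11}$$
Consider two equally likely states that are exchanged at each transition, with features $1$ and $-1$. Then $A\equiv1+\gamma$, and $G(1+\gamma)\ge1$ exactly when $v\alpha(1+\gamma)\ge2$. $\square$

### A.2 A scalar inequality

**Lemma 2.** *Let $p\ge2$, $0<\alpha\le1/(p-1)$ and $x,y\in[0,1]$. Then*
$$F:=1+\alpha(y^2-x^2)-(p-2)\alpha^2(y-x)^2$$
*is nonnegative, and*
$$F^{p/2}\le1+\frac{p\alpha}2(y^2-x^2).$$

*Proof.* Put $h=y-x$ and $\omega=\alpha-(p-2)\alpha^2$, so that $\alpha^2\le\omega\le\alpha$. As a function of $h$,
$$F(h)=1+2\alpha xh+\omega h^2\ge(1+\alpha xh)^2\ge0 .$$
For $p=2$ the claim is an equality. Let $p>2$, so that $\alpha<1$.

*Case $y\le x$.* On $[-x,0]$ we have $0<F\le1$. Since $\omega\ge\alpha^2$ and $x\le1$, on this interval
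$$(\alpha x+\omega h)^2=\alpha^2x^2+\omega(F-1)\le\alpha^2F .$$
Therefore
$$(F^{p/2})''=pF^{p/2-1}\Bigl\{\omega+(p-2)\frac{(\alpha x+\omega h)^2}{F}\Bigr\}\le p\{\omega+(p-2)\alpha^2\}=p\alpha .$$
Taylor's formula at $h=0$ gives $F^{p/2}\le1+p\alpha xh+p\alpha h^2/2$. This is the claim, because $y^2-x^2=2xh+h^2$.

*Case $y>x$.* Put $t=\alpha(y^2-x^2)$. Since $x+y\le2$, we have $0\le t\le2\alpha h$, and so $F\le1+t-(p-2)t^2/4$. The function $f(t)=(1+pt/2)^{2/p}$ satisfies $f(0)=f'(0)=1$ and $f''\ge-(p-2)/2$ on $[0,\infty)$. Hence $F\le f(t)$. $\square$

### A.3 Proof of Theorem 1

*(i)* Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Fix $k$, write $\alpha=\alpha_k$, and put
$$X=\Gamma^{\mathsf b}_{1:k-1}x,\qquad X^+=(I-\alpha w_kA_k)X,\qquad V=\varphi(s_k)^\top X,\qquad V'=\varphi(s_k')^\top X .$$
With $\delta=V-\gamma V'$, we have $A_kX=\varphi(s_k)\delta$ and $2V\delta=V^2-\gamma^2V'^2+\delta^2$. Under $\mathbb P^{\mathsf b}$, the weight $w_k$ is independent of $X$. Hence
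$$|X^+|_{\mathsf b}^2\le|X|_{\mathsf b}^2+\alpha\bigl(\gamma^2|V'|_{\mathsf b}^2-|V|_{\mathsf b}^2\bigr)-\alpha(1-v\alpha)|\delta|_{\mathsf b}^2 .$$
The step size condition says that $1-v\alpha\ge(p-2)\alpha$, and it implies $\alpha\le1/(p-1)$. The triangle inequality gives $|\delta|_{\mathsf b}^2\ge(\gamma|V'|_{\mathsf b}-|V|_{\mathsf b})^2$.

If $|X|_{\mathsf b}>0$, the numbers $|V|_{\mathsf b}/|X|_{\mathsf b}$ and $\gamma|V'|_{\mathsf b}/|X|_{\mathsf b}$ lie in $[0,1]$. Applying Lemma 2 to them yields, for every realization of the data,
$$|X^+|_{\mathsf b}^p\le|X|_{\mathsf b}^p+\frac{p\alpha}2\,|X|_{\mathsf b}^{p-2}\bigl(\gamma^2|V'|_{\mathsf b}^2-|V|_{\mathsf b}^2\bigr). \tag{12}$$
If $|X|_{\mathsf b}=0$, both sides vanish.

The matrix $M=\mathbb E^{\mathsf b}[XX^\top]$ is $\mathcal F_{k-1}$-measurable, and its trace is $|X|^2_{\mathsf b}$. Since $s_k$ and $s_k'$ both have law $\mu$,
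$$\mathbb E\bigl[|V|_{\mathsf b}^2\mid\mathcal F_{k-1}\bigr]=\mathbb E\bigl[|V'|_{\mathsf b}^2\mid\mathcal F_{k-1}\bigr]=\operatorname{Tr}(\Sigma_\varphi M)\ge\lambda_{\min}(\Sigma_\varphi)|X|_{\mathsf b}^2 .$$
Thus (12) gives
$$\mathbb E\bigl[|X^+|_{\mathsf b}^p\mid\mathcal F_{k-1}\bigr]\le e^{-p\alpha(1+\gamma)a/2}\,|X|_{\mathsf b}^p .$$
This is the supermartingale property. The bounds (5) follow by taking expectations and by the maximal inequality for nonnegative supermartingales.

*(ii)* Take again two equally likely states exchanged at each transition, now with features $1$ and $1-z$, where $0<z<1$. By (11), it suffices to obtain $\mathbb E\,G(A)^p>1$.

At $\gamma=1$, the variable $A$ takes the values $z$ and $-z(1-z)$. Hence $\mathbb EA=z^2/2$ and $\mathbb EA^2=z^2+O(z^3)$. Also
$$G(t)^p=1-p\alpha t+\frac p2(p+v-2)\alpha^2t^2+O(|t|^3).$$
It follows that
$$\mathbb E\,G(A)^p=1+\frac{p\alpha}2\bigl\{\alpha(p+v-2)-1\bigr\}z^2+O(z^3).$$
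Choose $z$ so small that this exceeds $1$ and $\alpha|A|<1$. By continuity, both properties persist for $\gamma<1$ close to $1$.

For a prescribed $\gamma$, use the features $1$ and $\gamma/2$. Then $A=-\gamma^2/4$ with probability $1/2$, and
$$\mathbb E\,G(A)^p\ge\tfrac12(1+\alpha\gamma^2/4)^p\ge\tfrac12(1+p\alpha\gamma^2/4).$$
This exceeds $1$ when $\alpha>4/(\gamma^2p)$. $\square$

### A.4 Proof of Corollary 1

*Sufficiency.* Since $\mathbb E^{\mathsf b}\bar\theta^{\mathsf b}_n=\bar\theta_n$, we have $\widehat{\mathrm{se}}_n\le\sqrt n|\bar\theta^{\mathsf b}_n-\theta^\star|_{\mathsf b}$. For both parts it is therefore enough to bound the right-hand side in $L^p$, under W($v$) with $v\in\{1,2\}$ and $\alpha\le1/(p+v-2)$.

We have
$$\Delta^{\mathsf b}_k=\Gamma^{\mathsf b}_{1:k}\Delta_0-\alpha\sum_{j\le k}\Gamma^{\mathsf b}_{j+1:k}w_j\varepsilon_j ,$$
and $\varepsilon_j$ is bounded. Apply (5) to each term, conditionally on $Z_j$, and use Minkowski's inequality. This gives $\sup_{m,k}\mathbb E|\Delta^{\mathsf b}_k|_{\mathsf b}^p<\infty$. Summing the recursion yields
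$$\sqrt n\,\bar A(\bar\theta^{\mathsf b}_n-\theta^\star)=\frac{\Delta^{\mathsf b}_n-\Delta^{\mathsf b}_{2n}}{\alpha\sqrt n}-\frac1{\sqrt n}\sum_{k=n+1}^{2n}\xi^{\mathsf b}_k,\qquad \xi^{\mathsf b}_k=w_k(A_k\Delta^{\mathsf b}_{k-1}+\varepsilon_k)-\bar A\Delta^{\mathsf b}_{k-1}. \tag{13}$$
Split $\xi^{\mathsf b}_k=\xi'_k+\xi''_k$, where
$$\xi'_k=w_k\{(A_k-\bar A)\Delta^{\mathsf b}_{k-1}+\varepsilon_k\},\qquad \xi''_k=(w_k-1)\bar A\Delta^{\mathsf b}_{k-1}.$$
The $\xi'_k$ are $(\mathcal F_k)$-martingale differences with values in the Hilbert space of square-integrable functions of the weights. Burkholder's inequality in Hilbert spaces [15], combined with Minkowski's inequality, gives a constant $K_p$ such that
$$\mathbb E^{2/p}\Bigl|\sum_k\xi'_k\Bigr|_{\mathsf b}^p\le K_p\sum_k\mathbb E^{2/p}|\xi'_k|_{\mathsf b}^p=O(n).$$
The $\xi''_k$ are orthogonal under $\mathbb P^{\mathsf b}$, so they satisfy the same bound by Minkowski's inequality in $L^{p/2}$. Together with (13), this proves sufficiency.

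*Necessity.* Use the first example in the proof of Theorem 1(ii), with $r\equiv1$ and $\theta_0=\theta^\star$. The variable $\psi$ takes two distinct values, so $\psi\theta^\star-1$ cannot vanish at both states, and $\Sigma_\varepsilon>0$. Define
$$B_k=\frac1n\sum_{j=k\vee n}^{2n-1}\Gamma_{k+1:j}, \tag{14}$$
and let $B^{\mathsf b}_k$ be the same expression with $\Gamma^{\mathsf b}$.

For (ii), take $v=1$ and write $\bar\theta_n-\theta^\star=-\alpha\sum_kB_k\varepsilon_k$. Its conditional expectations given $(Z_j)_{j\ge n}$ and given $(Z_j)_{j>n}$ differ by $-\alpha B_n\varepsilon_n$. Its $L^p$ norm is therefore at least half that of $\alpha B_n\varepsilon_n$. All factors $1-\alpha A_k$ are positive, so $B_n\ge\Gamma_{n+1:2n-1}/n$. This product is independent of $\varepsilon_n$ and grows exponentially in $L^p$.

For (i), take $v=2$. Subtracting (1) from (2) and iterating gives
$$\bar\theta^{\mathsf b}_n-\bar\theta_n=-\alpha\sum_{k>m}(w_k-1)B^{\mathsf b}_k(A_k\Delta_{k-1}+\varepsilon_k).$$
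The terms are orthogonal under $\mathbb P^{\mathsf b}$. The mixed terms in $\mathbb E^{\mathsf b}(B^{\mathsf b}_k)^2$ are nonnegative, because $\mathbb E^{\mathsf b}[\Gamma^{\mathsf b}_{k+1:i}\Gamma^{\mathsf b}_{k+1:j}]=|\Gamma^{\mathsf b}_{k+1:i}|_{\mathsf b}^2\,\Gamma_{i+1:j}$ for $i\le j$. Keeping only $k=n+1$, we get for $n\ge2$
$$\widehat{\mathrm{se}}_n\ge\alpha n^{-1/2}\,|A_{n+1}\Delta_n+\varepsilon_{n+1}|\;|\Gamma^{\mathsf b}_{n+2:2n-1}|_{\mathsf b}.$$
The two random factors are independent. The first has second moment at least $\Sigma_\varepsilon$, since $\mathbb E\Delta_n=0$. The second grows exponentially in $L^p$. $\square$

## B Proofs for calibration

For a weight with second moment $v$, define the order-preserving linear map
$$\mathcal T(S)=\mathbb E\bigl[(I-\alpha wA)S(I-\alpha wA)^\top\bigr]=S-\alpha(\bar AS+S\bar A^\top)+v\alpha^2\mathbb E[ASA^\top].$$
By (10) and (3),
$$\mathcal T(I)\preceq I-2\alpha(1-\gamma)\Bigl(1-\frac{v\alpha}{2\alpha_\infty}\Bigr)\Sigma_\varphi. \tag{15}$$

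### B.1 Proof of Theorem 3

Put $g_k=A_k\Delta^{\mathsf b}_{k-1}+\varepsilon_k$.

**Lemma 3.** *Assume TD 1, TD 2 and TD 3($\kappa$), and start the weighted recursion from $\theta^\star$ at time $\ell$. Then $\mathbb E[g_kg_k^\top]\succeq\Sigma_\varepsilon$ for $k>\ell$. If moreover $\mathbb Ew_k^2\le v$ and $\alpha_k\le\alpha$ for $k>\ell$, and $q=v\alpha/(2\alpha_\infty)<1$, then*
$$\mathbb E[g_kg_k^\top]\preceq\Bigl(1+\frac{\kappa q}{1-q}\Bigr)\Sigma_\varepsilon .$$

*Proof.* Let $U_k=\mathbb E[\Delta^{\mathsf b}_k\Delta^{\mathsf b\top}_k]$, and let $\mathcal T_k$ be the map $\mathcal T$ for step $k$. Since $\mathbb E\Delta^{\mathsf b}_{k-1}=0$, the mixed terms vanish and
$$\mathbb E[g_kg_k^\top]=\Sigma_\varepsilon+\mathbb E[AU_{k-1}A^\top],\qquad U_k=\mathcal T_k(U_{k-1})+\alpha_k^2\,\mathbb E[w_k^2]\,\Sigma_\varepsilon. \tag{16}$$
The lower bound follows.

For the upper bound, set $y=v\alpha\kappa\tau^2/\{2(1-\gamma)(1-q)\}$. If $U_{k-1}\preceq yI$, then (15) and (16) give
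$$U_k\preceq yI-\alpha_k\bigl\{2y(1-\gamma)(1-q)-v\alpha\kappa\tau^2\bigr\}\Sigma_\varphi=yI .$$
Since $U_\ell=0$, this holds for all $k$. By (10),
$$\mathbb E[AU_{k-1}A^\top]\preceq y(1+\gamma)^2\Sigma_\varphi=\frac{\kappa q}{1-q}\,\tau^2\Sigma_\varphi\preceq\frac{\kappa q}{1-q}\,\Sigma_\varepsilon.\qquad\square$$

Suppose first that both recursions start from $\theta^\star$ at time $\ell$. They satisfy
$$\Delta_k=(I-\alpha_kA_k)\Delta_{k-1}-\alpha_k\varepsilon_k,$$
$$\theta^{\mathsf b}_k-\theta_k=(I-\alpha_kA_k)(\theta^{\mathsf b}_{k-1}-\theta_{k-1})-\alpha_k(w_k-1)g_k .$$
The same unweighted matrices appear in both. With $B_k$ from (14),
$$\bar\theta_n-\theta^\star=-\sum_{k>\ell}\alpha_kB_k\varepsilon_k,\qquad \bar\theta^{\mathsf b}_n-\bar\theta_n=-\sum_{k>m}\alpha_k(w_k-1)B_kg_k .$$
Two terms of the first sum with indices $k<k'$ are uncorrelated, since $\varepsilon_k$ is centred and independent of all the other factors. In the second sum, $w_{k'}-1$ plays this role. The matrix $B_k$ depends only on $(Z_j)_{j>k}$, so it is independent of $\varepsilon_k$ and $g_k$. Hence
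$$\begin{aligned}\sigma_n(u)^2&=n\sum_{k>\ell}\alpha_k^2\,\mathbb E\bigl[u^\top B_k\,\Sigma_\varepsilon\,B_k^\top u\bigr],\\ \sigma^{\mathsf b}_n(u)^2&=n\sum_{k>m}\alpha_k^2\,\mathbb E\bigl[u^\top B_k\,\mathbb E[g_kg_k^\top]\,B_k^\top u\bigr].\end{aligned} \tag{17}$$
Lemma 3 with $v=2$ gives $\sigma^{\mathsf b}_n(u)^2\le\rho\,\sigma_n(u)^2$. If $\ell=m$, it also gives $\sigma_n(u)\le\sigma^{\mathsf b}_n(u)$, with no restriction on the steps.

For general $\theta_\ell$, the vectors $\bar\theta_n-\theta^\star$ and $\bar\theta^{\mathsf b}_n-\bar\theta_n$ acquire the additional terms $\mathbb E^{\mathsf b}H$ and $H-\mathbb E^{\mathsf b}H$ respectively, where
$$H=n^{-1}\sum_{j=n}^{2n-1}\Gamma^{\mathsf b}_{\ell+1:j}\Delta_\ell .$$
Each has $L^2$ norm at most that of $H$. By (4) and the inequality $\alpha(1+\gamma)\le\alpha/\alpha_\infty$, this norm is at most $\mathcal R_n/\sqrt n$. The triangle inequality completes the proof. $\square$

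*Proof of Remark 1.* The identities (16) and (17) hold for any LSA. Put $y=2\alpha/(1-\alpha/\alpha_c)$. If $U_{k-1}\preceq yP$, then
$$U_k\preceq yP-\alpha_k\{y(1-\alpha/\alpha_c)-2\alpha\}\Sigma_\varepsilon=yP .$$
Hence $\mathbb E[g_kg_k^\top]\preceq\{1+y/(2\alpha_c)\}\Sigma_\varepsilon=(1-\alpha/\alpha_c)^{-1}\Sigma_\varepsilon$, and (17) applies. $\square$

### B.2 Proof of Proposition 2

By (4) and the Cauchy–Schwarz inequality, $\mathcal T^k\to0$ for $v=1,2$. Equation (6) reads $S=\mathcal T(S)+v\alpha^2\Sigma_\varepsilon$. It therefore has a unique solution, which is the limit of the iteration in (16).

Extend the data and the i.i.d. weights to all $k\in\mathbb Z$. The series $-\alpha\sum_{j\le k}\Gamma^{\mathsf b}_{j+1:k}w_j\varepsilon_j$ converges in $L^2$. It defines a centred stationary solution of the weighted error recursion, with covariance $S_v$.

By (4), for $k\ge m$ the actual iterate differs from the stationary one by at most $K\varrho^{k-m}$ in $L^2$, where $K$ and $\varrho<1$ do not depend on $m$. This changes the rescaled averages by $O(n^{-1/2})$ in $L^2$. We may thus work with the stationary versions of the algorithm and of two replicates with independent weights.

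Let $\xi_k,\xi^{\mathsf b,1}_k,\xi^{\mathsf b,2}_k$ be their increments from (13). Jointly they form a stationary, square-integrable martingale difference sequence. It is ergodic, being a function of an i.i.d. sequence. Each component has covariance $vN_v-\bar AS_v\bar A^\top=\bar AC_v\bar A^\top$, with the corresponding value of $v$.

Given the data, $\xi^{\mathsf b,1}_k$ and $\xi^{\mathsf b,2}_k$ are independent with mean $\xi_k$. The three vectors $\xi_k$, $\xi^{\mathsf b,1}_k-\xi_k$ and $\xi^{\mathsf b,2}_k-\xi_k$ are therefore uncorrelated.

Normalized sums of stationary, ergodic, square-integrable martingale differences converge to a normal law with the covariance of one term [2]. The boundary term in (13) tends to zero in $L^2$. Hence
$$\sqrt n\bigl(\bar\theta_n-\theta^\star,\ \bar\theta^{\mathsf b,1}_n-\bar\theta_n,\ \bar\theta^{\mathsf b,2}_n-\bar\theta_n\bigr)\xrightarrow{\ d\ }\mathcal N\bigl(0,\operatorname{diag}(\Sigma_\alpha,\Sigma^{\mathsf b}_\alpha,\Sigma^{\mathsf b}_\alpha)\bigr), \tag{18}$$
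and the second moments converge as well.

Since $\mathbb E[AS_1A^\top]\succeq\bar AS_1\bar A^\top$, we have $\Sigma_\alpha\succeq\Sigma_\infty\succ0$. Letting $n\to\infty$ in (17), with $\ell=m=0$ and $\theta_0=\theta^\star$, gives $\Sigma^{\mathsf b}_\alpha\succeq\Sigma_\alpha$.

We finish with the standard two-replicate argument, see [3]. Let
$$F_n(t)=\mathbb P^{\mathsf b}\bigl(\sqrt n\,|u^\top(\bar\theta^{\mathsf b}_n-\bar\theta_n)|\le t\bigr),$$
and let $F$ be the distribution function of $|\mathcal N(0,u^\top\Sigma^{\mathsf b}_\alpha u)|$. By (18), $\mathbb EF_n(t)\to F(t)$ and $\mathbb EF_n(t)^2\to F(t)^2$. Thus $F_n(t)\to F(t)$ in probability. As $F$ is continuous and strictly increasing on $[0,\infty)$, the quantiles converge in probability. The coverage limit follows from (18) and Slutsky's lemma. $\square$

## C Proofs for the extremal problems

### C.1 Second moments in the cascade

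Put $\Pi_j=e_je_j^\top$ for $j\ge1$, and $\Pi_0=D^{-1}\sum_if_if_i^\top$. On level $j$,
$$\psi=(1+\gamma)\zeta\bar c\,e_{j-1}+(1-\gamma)\eta c\,e_j .$$
Call a matrix $S$ *layered* if it is diagonal, with a common entry $x_0$ on the $f_i$ and entries $x_j$ on the $e_j$. For such a matrix, $\psi^\top S\psi$ is constant on level $j$ and equals
$$t_j=(1+\gamma)^2\bar c^2x_{j-1}+(1-\gamma)^2c^2x_j .$$
Averaging over $i,\zeta,\eta$ gives
$$\begin{aligned}\bar A&=\sum_j\mu_j\bigl\{(1+\gamma)\bar c^2\Pi_{j-1}+(1-\gamma)c^2\Pi_j\bigr\},\\ \mathbb E[ASA^\top]&=\sum_j\mu_jt_j\bigl(\bar c^2\Pi_{j-1}+c^2\Pi_j\bigr),\\ \Sigma_\varepsilon&=\sum_j\mu_jr(j)^2\bigl(\bar c^2\Pi_{j-1}+c^2\Pi_j\bigr).\end{aligned} \tag{19}$$
In particular, $\mathcal T$ maps layered matrices to layered matrices.

### C.2 Proof of Theorem 2

We have $\mathbb E\|u^\top\Gamma^{\mathsf b}_{1:n}\|^2=u^\top\mathcal T^n(I)u$. If $v\alpha\le2\alpha_\infty$, then (15) gives $\mathcal T^n(I)\preceq I$, with equality at $n=0$.

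Let $v\alpha>2\alpha_\infty$. Choose $c$ so small that
$$Q:=\frac{v\alpha(1+\gamma)^2\bar c^2}{2(1-\gamma+2c^2)}>1\qquad\text{and}\qquad 2\alpha c^2(1-\gamma+2c^2)<1 .$$
Put $h_j=2\alpha c^2\mu_j(1-\gamma+2c^2)\in(0,1)$. Let $x_j(k)\ge0$ be the entries of the layered matrix $\mathcal T^k(I)$. In (19), use $\mu_{j+1}=c^4\mu_j$ and drop nonnegative terms. This gives
$$x_0(k+1)\ge(1-4\alpha/D)\,x_0(k),\qquad x_j(k+1)\ge(1-h_j)x_j(k)+h_jQ\,x_{j-1}(k)\quad(1\le j\le L).$$

Let $y_j(k)$ solve the second recursion with equality, with $y_0\equiv1/2$ and $y_j(0)=0$ for $j\ge1$. This system does not depend on $D$. By induction on $j$, we have $y_j(k)\to Q^j/2$ as $k\to\infty$.

Choose $n$ with $y_L(n)\ge Q^L/4$, and then choose $D\ge8\alpha n$. Then $x_0(k)\ge1/2$ for $k\le n$, and hence $x_j(k)\ge y_j(k)$ for $k\le n$. Therefore
$$\mathbb E\|e_L^\top\Gamma^{\mathsf b}_{1:n}\|^2=x_L(n)\ge Q^L/4 .$$
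Since $L$ is arbitrary, the supremum is infinite. $\square$

### C.3 Proof of Proposition 3

Fix $v\in\{1,2\}$. The matrix $S_v$ is layered, being a limit of layered matrices. Denote its entries by $x_j$, and put $\nu_j=r(j)^2+t_j$. By (19), equation (6) becomes
$$2(1+\gamma)x_0=v\alpha\nu_1,$$
$$2x_j\bigl\{1-\gamma+(1+\gamma)\bar c^2c^2\mathbf 1_{j<L}\bigr\}=v\alpha\bigl\{\nu_j+\bar c^2c^2\nu_{j+1}\mathbf 1_{j<L}\bigr\},\qquad1\le j\le L,$$
where the equation for $j\ge1$ has been divided by $c^2\mu_j$.

This is a linear system in $(x_0,\dots,x_L)$ whose coefficients are continuous at $c=0$. At $c=0$ it reads
$$\nu_j=r(j)^2+(1+\gamma)^2x_{j-1},\qquad 2(1+\gamma)x_0=v\alpha\nu_1,\qquad 2(1-\gamma)x_j=v\alpha\nu_j .$$
The limiting system is triangular, and it is nonsingular because $v\alpha(1+\gamma)<2$. Its solution satisfies (8). Thus the $x_j$ stay bounded and $\nu_j\to\nu^{(v)}_j$ as $c\to0$.

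The matrix $C_v$ is diagonal, and (19) gives
$$e_L^\top C_ve_L=\frac{v\nu_L}{(1-\gamma)^2c^2\mu_L}-x_L,\qquad e_{L-1}^\top C_ve_{L-1}=O\Bigl(\frac1{c^2\mu_{L-1}}\Bigr)=O\Bigl(\frac{c^2}{\mu_L}\Bigr).$$
Since $u=\bar c\,e_{L-1}+c\,e_L$, we obtain
$$(1-\gamma)^2\mu_L\,u^\top C_vu\to v\nu^{(v)}_L .$$
In the same way, $(1-\gamma)^2\mu_L\,u^\top\Sigma_\infty u\to r(L)^2$. These limits imply (9). $\square$

### C.4 Proof of Theorem 4

Put $q=\alpha/\alpha_\infty$.

*Upper bounds.* The matrices $\Sigma_\alpha$ and $\Sigma_\alpha^{\mathsf b}$ do not depend on $m$ or $\theta_0$. If $q<1$, apply Theorem 3 with $\kappa=1$, $\ell=0$ and $\theta_0=\theta^\star$, and let $n\to\infty$. This gives $R_\alpha(u)\le1/(1-q)$.

If $q<2$, apply Lemma 3 with $v=1$ and let $k\to\infty$. This gives $N_1\preceq\Sigma_\varepsilon/(1-q/2)$, and hence $\Sigma_\alpha\preceq\Sigma_\infty/(1-q/2)$.

*Lower bounds.* Take the cascade with $D=1$ and $r\equiv1$, which is homoscedastic. By (8),
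$$\nu^{(v)}_L=\sum_{i=0}^{L-2}(vq/2)^i+(vq/2)^{L-1}\nu^{(v)}_1,\qquad 1\le\nu^{(1)}_1\le2,\qquad \nu^{(2)}_1\ge1 .$$
Thus $\nu^{(v)}_L\to1/(1-vq/2)_+$ as $L\to\infty$. Together with (9), this proves the second formula in (7). For the first formula there are three cases.

- If $q<1$, the first limit in (9) tends to $2(1-q/2)/(1-q)-1=1/(1-q)$.
- If $1\le q<2$, then $\nu^{(2)}_L\to\infty$ while $\nu^{(1)}_L$ stays bounded.
- If $q\ge2$, then $\nu^{(2)}_L\ge q^{L-1}$ and $\nu^{(1)}_L\le2L(q/2)^{L-1}$, so their ratio again tends to infinity.

*Irreducible chains.* Modify the cascade so that, with probability $\epsilon\in(0,1)$, the next state is drawn afresh from $\mu$. The chain becomes irreducible and aperiodic. The quantities $\mu$, $\Sigma_\varphi$, $\theta^\star=0$ and $\Sigma_\varepsilon=\Sigma_\varphi$ are unchanged. The nonsingular linear system (6) depends continuously on $\epsilon$, and so do both ratios in (7). Letting $\epsilon\to0$, and recalling that $u=\varphi(L,1,1,1)$, proves the last assertion. $\square$
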